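# The Price of Long Cycles in Cycle Covers of Hamiltonian Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cycle cover partitions the nodes of a graph into cycles. Give the edges of a Hamiltonian graph with n nodes weight one and its nonedges weight two. We ask how many nodes a polynomial time algorithm can place on long cycles in a cycle cover of weight at most (1+ε)n.

Unless NP = RP, it cannot guarantee more than O(ε log(1/ε) + 2^(−ck))·n nodes on cycles of length at least k, where c > 0 is an absolute constant. Conversely, for every small fixed ε, we place Ω(ε log(1/ε))·n nodes on a single cycle. Both bounds hold for directed and undirected graphs, and they match once k exceeds a constant times log(1/ε).

For covers of weight n, it is NP-hard to exceed a fraction O(2^(−ck)). For directed graphs and k = 4, it is NP-hard to reach any fixed fraction above 5/8. On directed graphs of outdegree at most two, randomized algorithms come arbitrarily close to 5/8 and match the exponential bound up to the constant in the exponent.

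## 1 Introduction

Let G be a directed or undirected graph with n nodes and without loops or parallel edges. A *cycle cover* of G is a collection of node-disjoint cycles that contains every node. It is a *k-cycle cover* if none of its cycles is shorter than k. The *completion* of G is the complete graph in which the edges of G have weight one and all others have weight two. Min-k-DCC (directed) and Min-k-UCC (undirected) ask for a lightest k-cycle cover of the completion.

Suppose that G is Hamiltonian. A matching algorithm finds a cycle cover of weight n, but gives no control over the cycle lengths. Bläser and Siebert [5] patch short cycles together. They bring all nodes onto long cycles, at an extra weight of 1/3 per node in directed graphs and 1/6 per node in undirected graphs. At such a rate, a budget of εn pays for O(εn) nodes.

How far can this rate be improved? The known hardness results leave open that an arbitrarily small ε pays for 99 percent of the nodes. We show that the rate can be improved by a factor of order log(1/ε) and, unless NP = RP, by no more.

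### 1.1 Previous results

Besides their factor 4/3 and 7/6 algorithms, Bläser and Siebert [5] prove that the existence of a directed k-cycle cover is NP-complete for k ≥ 3. They also show that Min-k-DCC for k ≥ 4 and Min-k-UCC for k ≥ 12 have no PTAS, unless P = NP. The variants with weights zero and one are APX-hard for k ≥ 3 in directed graphs [4] and for k ≥ 6 in undirected graphs [12].

For k > n/2 one obtains the travelling salesperson problems with distances one and two [13]. These can be approximated within 5/4 in the directed case [3] and 8/7 in the undirected case [1]. Karpinski and Schmied [10] prove the lower bounds 207/206 and 535/534. Liu, Spalding-Jamieson, and Zheng [11] raise the latter to 2639/2634. Through patching, such bounds force a linear number of cycles into nearly optimal covers, but these cycles need not contain even one percent of the nodes.

Sahni and Gonzalez [14] show that the minimum number of cycles in a cycle cover has no constant factor approximation, unless P = NP. Björklund, Husfeldt, and Khanna [2] prove that longest directed paths and cycles are NP-hard to approximate within n^(1−η) for every η > 0. Neither result limits the number of nodes on cycles of length at least a constant k. We know of no earlier result that forces most nodes onto cycles of bounded length.

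### 1.2 Our results

Throughout, ε, η, and k are fixed, and logarithms are binary. The following statements concern Hamiltonian graphs.

- Unless NP = RP, no polynomial time algorithm for covers of weight at most (1+ε)n guarantees more than O(ε log(1/ε) + 2^(−ck))·n nodes on cycles of length at least k (Theorems 5 and 7). This holds for directed graphs with in- and outdegrees at most two, and for undirected graphs with degrees at most three.
- For small ε, a cover of this weight with one cycle of length Ω(ε log(1/ε))·n can be found in polynomial time, without any restriction on the degrees (Theorems 1 and 3).
- For covers of weight n, the bound O(2^(−ck))·n needs only P ≠ NP (Theorems 6 and 7).
- For directed covers of weight n, it is NP-hard to place (5/8+η)n nodes on cycles of length at least four. It is also NP-hard to use at most (1/8−η)n cycles (Theorem 4).
- In directed graphs of outdegree at most two, randomized algorithms achieve, at weight n, the expected fractions 2^(1−k) for every k and 5/8−η for k = 4 (Theorem 2).

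These results concern the trade-off between weight and cycle length. They do not change the known approximation ratios for Min-k-DCC and Min-k-UCC.

## 2 Algorithms for directed cycle covers

A *partial cover* of G is a spanning subgraph that consists of node-disjoint cycles and paths. Single nodes count as paths, so a partial cover with b paths has n−b edges.

The *split graph* of a directed graph has two *half-nodes* v⁺ and v⁻ for every node v, and an edge u⁺v⁻ for every edge (u,v). Partial covers are the matchings of the split graph, and cycle covers are its perfect matchings.

Fix an integer L ≥ 3 and 0 < ε ≤ 81^(−L−2). Put σ = 18·9^L, so that εσ² ≤ 1. We assume that G has an L-cycle cover H, which is used only in the analysis. Figure 1 shows the algorithm.

```
Input:  a graph G that has an L-cycle cover.
Output: a cycle cover of the completion of G.

1. Compute any cycle cover C of G.
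2. Greedily choose ⌊εn⌋ moves whose supports are pairwise
   disjoint and have at most σ nodes each.
3. Apply all chosen moves to C.
4. Patch the paths and the marked cycles into one cycle.
```
**Fig. 1.** The algorithm.

*Moves.* A *move* is a pair (P,R), where P is a partial cover of G with at most one path, and R is a path with L nodes whose edges belong to P. If P has a path, then R must contain one of its ends. The *support* of the move consists of the nodes of R and the ends of the edges in the symmetric difference P △ C.

We measure distances in the undirected graph underlying H ∪ C. Its degrees are at most four, so a ball of radius 2L+2 has at most σ nodes.

**Lemma 1.** *For every node v there is a move whose support lies within distance 2L+2 of v.*

*Proof.* Let R₀ be the path formed by the first L nodes of H, starting at v. In the split graph, H △ C is a disjoint union of alternating cycles. Consider those that contain an edge of R₀. If they all stay within distance 2L of v, exchange C along them. This gives a cycle cover P containing R₀, and (P,R₀) is the required move.

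Otherwise one of them, W, reaches a node at distance more than 2L. Let s be an end of an edge of R₀ on W. Walk along W from the corresponding half of s, beginning with the edge of C. Stop after the first edge of C that has an end at distance more than 2L from v. Let Q be the walk traversed, and let t be the node at which it ends. Then t has distance at least 2L from v, and Q stays within distance 2L+2.

The walk Q alternates, and it begins and ends with an edge of C. Hence P = C △ Q is a partial cover with exactly one path, whose ends are s and t. Since s is within distance L−1 of v, the distance between s and t exceeds L. The path lies in H ∪ C and therefore has more than L nodes. Let R consist of its L nodes nearest to s along the path. □

*Patching.* Let (P_i,R_i) be the chosen moves, and let P* arise from C by exchanging all the sets P_i △ C. The supports are disjoint. So a node in the i-th support has the same edges in P* as in P_i, and all other nodes keep their edges from C. Thus P* is a partial cover containing every R_i.

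By counting edges, P* has as many paths as there are moves with a path. For each such move, R_i contains an end of a path of P*. We mark the cycles of P* that contain one of the remaining R_i, and delete one edge from each. There are now at most ⌊εn⌋ paths, and they contain the nodes of all R_i. We join them into one cycle, which takes at most ⌊εn⌋ edges of weight two.

*Analysis.* Suppose that j < εn moves have been chosen. Their supports contain at most jσ nodes. At most jσ² < n nodes lie within distance 2L+2 of them, so Lemma 1 provides another move. We find one by trying all sets of at most σ nodes and all changes within them.

**Theorem 1.** *Fix L ≥ 3 and 0 < ε ≤ 81^(−L−2). Given a directed graph that has an L-cycle cover, one can find in polynomial time a cycle cover of its completion that has weight at most (1+ε)n and contains a cycle of length at least L⌊εn⌋.* □

*Outdegree two.* If all in- and outdegrees are at most two, the split graph consists of paths and even cycles. We call these even cycles *wires*. A wire has two perfect matchings, its *states*.

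Now assume only that the outdegrees are at most two and that G has a cycle cover. Delete the edges that lie in no cycle cover. Each component of the split graph is then a single edge or has minimum degree at least two. It has equally many half-nodes of both kinds, so in the second case it is a wire. Thus the indegrees are at most two as well, and a cycle cover is an arbitrary choice of a state for each wire. Moreover, every component of G is strongly connected.

Call a cycle *short* if its length is two or three.

**Lemma 2.** *A strongly connected graph with n > 15 nodes and outdegrees at most two has at most n+1 short cycles.*

*Proof.* The cycle space of the underlying multigraph over GF(2) has dimension at most n+1. If the claim fails, some nonempty family of short cycles therefore covers every edge an even number of times.

A short cycle is determined by two consecutive edges. So if (u,v) is covered, it is covered exactly twice, once together with each edge leaving v. By strong connectivity, all edges are covered. Hence for every walk u, v, w, either w = u or (w,u) is an edge.

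Suppose that u₀, …, u₄ is a shortest path. Then (u₄,u₂) and (u₂,u₀) are edges, and hence so is (u₀,u₄), a contradiction. Every node can thus be reached from any other in at most three steps, and n ≤ 15. □

We use the randomized polynomial time algorithm of Karloff and Zwick [9]. For fixed η′ > 0 and a satisfiable set of clauses with at most three literals each, it satisfies an expected fraction of at least 7/8−η′.

**Theorem 2.** *Given a directed graph of outdegree at most two that has a k-cycle cover, one can find in randomized polynomial time a cycle cover with an expected number of at least 2^(1−k)n nodes on cycles of length at least k. For k = 4 and fixed η > 0, one can achieve (5/8−η)n.*

*Proof.* Choose the states independently and uniformly. The k−1 edges that follow a node in a fixed k-cycle cover are all chosen with probability at least 2^(1−k). This proves the first claim.

For k = 4 we treat the components separately and may assume η ≤ 1. Components with at most max(15, 1/η) nodes are solved by enumeration. In a larger component with n′ nodes, the absence of a given short cycle is a clause on the states of at most three wires. These clauses are satisfiable, and by Lemma 2 there are at most n′+1 of them. With η′ = η/10, the expected number of nodes left on short cycles is at most 3(1/8+η′)(n′+1) ≤ (3/8+η)n′. □

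## 3 Algorithms for undirected cycle covers

The algorithm of Fig. 1 also works for undirected graphs, where C is computed by the usual reduction to perfect matching. Only the proof of Lemma 1 needs a change.

Every node meets equally many edges of H∖C and C∖H. So H △ C splits into edge-disjoint closed alternating trails, which replace the alternating cycles. Exchanging C along such trails preserves all degrees. Exchanging it along Q lowers the degrees of the distinct nodes s and t to one and preserves all others. Hence C △ Q again has exactly one path, with ends s and t. The rest of the argument is unchanged.

**Theorem 3.** *Theorem 1 also holds for undirected graphs.* □

## 4 Lower bounds

### 4.1 Synchronizing wires

In Sections 4.1–4.3, the graphs to be covered are directed and have in- and outdegrees at most two. Wires will represent occurrences of Boolean variables. We couple them by a node that exactly one of two edges has to pick up. This device is in the spirit of the clamps of Hell, Kirkpatrick, Kratochvíl, and Kříž [8] (see also [12]) and the helper nodes of [5].

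Let e = (p,q) and f = (r,s) lie on different wires. To *pinch* e and f, replace them by a new *helper* node z and the edges (p,z), (z,q), (r,z), (z,s). In the split graph, the two wires merge into one. We can exhibit both of its states. One uses the old state containing e and the old state avoiding f, with z inserted into e. The other is symmetric.

Suppose that some wires are assigned to variables, and that the two states of each such wire are labelled with the *values* 0 and 1. To *synchronize* a variable, number its wires 1, 2, …, and regard ⌊i/2⌋ as the parent of i. For every i ≥ 2, pinch an edge of value 0 of wire i with an edge of value 1 of its parent, and call the helper z_i. Each state has at least two edges, so we can use every edge at most once.

Since the wires of a variable form a tree, every pinch joins two different wires. Also, exactly one of the two pinched edges is used if and only if the two values agree. Induction over the pinches gives the following.

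**Lemma 3.** *After synchronization, each variable has a single wire. The cycle covers of the new graph correspond to the cycle covers of the old graph in which all wires of each variable have the same value. They differ from these only by the insertion of helpers into pinched edges.* □

The small depth of the tree will be essential in Section 4.3. Had we linked the wires in a chain, a single path could run through all of them.

### 4.2 The threshold 5/8

A *Not-Two constraint* consists of three literals and is violated if exactly two of them are true. Håstad [7] proves the following for every η > 0: given a satisfiable set of such constraints, it is NP-hard to find an assignment that satisfies a fraction 5/8+η of them.

Let m constraints be given, and let W be a large odd number. For each constraint we build a *strip* with nodes (i,t), where i ∈ Z_W and t ∈ {1,2,3}. For all i and all a ∈ {0,1}, it has the edges

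(i,1) → (i+a,2),  (i,2) → (i+a,3),  (i,3) → (i+a−2,1).

The edges leaving layer t form one wire, whose states are a = 0 and a = 1. We assign this wire to the variable of the t-th literal, in such a way that a is the truth value of the literal.

If the literals have values a₁, a₂, a₃, then three steps add a₁+a₂+a₃−2 to i. For a violated constraint this number is 0, and the strip is covered by W triangles. For a satisfied constraint it is −2, −1, or 1. As W is odd, the strip is then covered by a single cycle.

Choose a node o_j in the j-th strip, and redirect the two edges entering o_j to o_(j+1), with indices modulo m. This only renames half-nodes, so the wires are preserved. Finally, synchronize all variables. The resulting graph has n ≤ 3m(W+1) nodes.

**Theorem 4.** *Fix η > 0. Given a Hamiltonian directed graph with in- and outdegrees at most two, it is NP-hard to find a cycle cover with at least (5/8+η)n nodes on cycles of length at least four. It is also NP-hard to find a cycle cover with at most (1/8−η)n cycles.*

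*Proof.* Under a satisfying assignment, strip j is traversed by one path from o_j to o_(j+1). By Lemma 3, the graph is Hamiltonian.

Conversely, every cycle cover defines an assignment. Consider a violated constraint. The redirection destroys one of its W triangles, and at most nine contain a pinched edge. So if a fraction β of the constraints is violated, the cover contains at least

βm(W−10) ≥ β · (W−10)/(W+1) · n/3

triangles. A cover of either kind in the theorem has at most (3/8−η)n/3 triangles. For a sufficiently large constant W, this gives β ≤ 3/8−η/2. □

### 4.3 The trade-off between weight and length

Call a node *k-long* in a partial cover if it lies on a path or on a cycle of length at least k. Consider a cycle cover of the completion with weight at most (1+ε)n. Deleting its edges of weight two leaves a partial cover of G with at most εn paths, and every node that was on a cycle of length at least k is k-long. It therefore suffices to bound the number of k-long nodes. We assume k ≥ 140 and put ℓ = k/28−1.

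We reduce from formulas in which every clause has three distinct variables and every variable occurs in five clauses. By Feige [6], there is a constant γ > 0 for which it is NP-hard to distinguish satisfiable formulas of this kind from *far* ones. In a far formula, every assignment falsifies at least a fraction 2γ of the clauses.

*The graph.* Let the formula have m clauses and N ≤ m variables. We take D copies of every clause, where D is chosen later, and put T = Dm.

For each copy we build a *gadget* with five *sites*: a left hub, a right hub, and three middle sites. Each middle site is joined to each hub by a *switch*. The three switches at the left hub correspond to the literals of the clause. Each hub also has one outer switch.

We arrange the gadgets in some order. The outer switch of each right hub is identified with that of the next left hub, and the two outer switches at the ends dangle.

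A *dart* is a pair of a site and a switch at that site. Each gadget has 14 darts. At every site, fix a cyclic permutation ρ of its darts. The graph G₀ has the darts as its nodes. A switch with darts d and d′ contributes a wire with the states

off: (d,ρd), (d′,ρd′),  on: (d,ρd′), (d′,ρd).

The dart d of a dangling switch contributes only the edge (d,ρd). We assign the wire of each literal switch to its variable, so that "on" means that the literal is true. Synchronizing all variables yields G, which has n nodes with 14T ≤ n ≤ 17T. The nodes of G and the wires of the variables do not depend on the order of the gadgets.

**Lemma 4.** *If the formula is satisfiable, then G is Hamiltonian for every order.*

*Proof.* Set the literal switches according to a satisfying assignment. In each gadget, turn on the switches between the right hub and the middle sites of all false literals and of exactly one true literal. Also turn on the switches between gadgets. The switches that are on form a spanning tree of the sites.

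With all switches off, G₀ is covered by one cycle per site. Turn on the tree switches one at a time. Each exchanges the successors of two darts on different cycles, and so merges these cycles. We end with a single cycle, and Lemma 3 applies. □

*Profiles.* A *profile* is a pair (X,α) of a set X of half-nodes of G and a truth assignment α. A variable is *intact* if its wire avoids X. A partial cover *has* this profile if it leaves exactly X uncovered and gives every intact variable its value under α. Every partial cover has a profile.

For a helper z_i of some variable, let Q_i consist of the half-nodes of the original wires j and the helpers z_j, where j ranges over the subtree rooted at i. Call z_i *suspect* if Q_i meets X. The trees have depth h = ⌊log(5D)⌋, so at most h|X| helpers are suspect. We define two sets of gadgets.

- Z consists of the gadgets that contain a dart with a half-node in X, or an edge pinched by a suspect helper. Thus |Z| ≤ (2h+1)|X|.
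- U consists of the gadgets whose darts have no half-node in X, whose three variables are intact, and whose clause is false under α.

Helpers of intact variables are not suspect, so U and Z are disjoint. Neither set depends on the order.

Cut the sequence of gadgets after every member of U, and call the pieces *blocks*. The last block may be empty. A block is *active* if it meets Z or has at least ℓ gadgets. Let A be the total number of gadgets in active blocks.

**Lemma 5.** *A partial cover P with profile (X,α) has at most 56A + h|X| nodes that are k-long.*

*Proof.* Let z_i be a helper that is not suspect, and let (p,q) be the pinched edge of its parent wire. The set Q_i has equally many half-nodes of both kinds, and P covers all of them. The only edges of the split graph that leave Q_i are (p,z_i) and (z_i,q), so P uses both or neither. In either case, z_i simply subdivides an edge of G₀.

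Delete the suspect helpers from P and suppress the others. This gives a partial cover P₀ of G₀, each of whose paths begins in a gadget of Z. Helpers are never adjacent. So a dart that is k-long in P lies on a path of P₀, or on a cycle of P₀ with at least k/2 darts.

Removing the literal switches of the gadgets in U splits the sites into components, one for each block. The component of a block B has at most 14(|B|+1) darts. The removed switches are off, so no edge of P₀ joins two components. Hence every k-long dart lies in the component of an active block. Active blocks are nonempty, so there are at most 28A such darts.

Finally, every k-long helper is suspect or is the successor of a k-long dart. □

*A random order.* We now order the gadgets at random and take a union bound over the profiles. Amplifying a gap by random sampling and a union bound is a standard idea, see Zuckerman [15].

**Lemma 6.** *Let θ = γ/2. There is a constant K₁ such that, for every profile with |U| ≥ γT and every M, a uniformly random order satisfies*

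Pr[A ≥ M] ≤ (T+1)² · exp( K₁(|Z| + e^(−θℓ)T) − θM ).

*Proof.* Consider an infinite sequence of independent letters. Each letter is U with probability |U|/T ≥ γ, is Z with probability q = |Z|/T, and is blank otherwise.

There are at most (T+1)² possible pairs of numbers of letters U and Z among the first T letters, and (|U|,|Z|) is a most likely pair. Conditioned on this pair, the first T letters are distributed as in a random order. It thus suffices to prove the bound without the factor (T+1)² for independent letters.

Cut the infinite sequence after every U. Let Y_i be the length of the i-th block if this block is active, and zero otherwise. The Y_i are independent, and A ≤ Y₁+…+Y_T. A block has length j with probability at most e^(−γ(j−1)). It has length j and contains a Z with probability at most jq·e^(−γ(j−2)). Therefore

E[e^(θY_i)] ≤ 1 + q·e^(2γ) Σ_(j≥1) j·e^(−θj) + e^γ Σ_(j≥ℓ) e^(−θj) ≤ exp( K₁(q + e^(−θℓ)) ),

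where K₁ depends only on γ. Markov's inequality, applied to exp(θ(Y₁+…+Y_T)), completes the proof. □

**Theorem 5.** *There are constants K and c > 0 such that the following holds for all fixed k and 0 < ε ≤ 1/2, unless NP = RP. No randomized polynomial time algorithm finds, in every Hamiltonian directed graph with in- and outdegrees at most two and with probability at least 1/2, a partial cover that has at most εn paths and more than*

K(ε log(1/ε) + 2^(−ck))·n

*nodes that are k-long.*

*Proof.* If k < 140 or ε > γ/204, a large K makes the bound at least n, and there is nothing to prove. Otherwise let D = ⌊γ/(204ε)⌋ and λ = ε log(1/ε). All hidden constants below are absolute. We have N ≤ T/D = O(εT) and h = O(log(1/ε)).

Suppose that the formula is far. A partial cover with at most εn paths has a profile with |X| ≤ 2εn ≤ 34εT. The number of such profiles is at most

(e/ε)^(2εn) · 2^N = exp(O(λT)).

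For each of them, |Z| and h|X| are O(λT). At most |X| variables are not intact, and each occurs in 5D gadgets. Hence

|U| ≥ 2γT − (5D+1)|X| ≥ 2γT − 204εDT ≥ γT.

Apply Lemma 6 with M = K₂(λ + e^(−θℓ))T for a sufficiently large constant K₂. By the union bound, with probability at least 1 − (T+1)²e^(−εT), a random order has A < M for all these profiles at once. This probability tends to one as m grows. By Lemma 5, every partial cover with at most εn paths then has O(λ + e^(−θℓ))·n nodes that are k-long. For suitable K and c, this is at most the bound of the theorem.

Now suppose that the algorithm exists. Run it on G for its allotted time, and accept if it returns a partial cover as described. By Lemma 4, satisfiable formulas are accepted with probability at least 1/2. Far formulas are accepted with probability o(1). Thus NP ⊆ BPP, which implies NP = RP. □

Without edges of weight two, an explicit order suffices.

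**Theorem 6.** *There are constants K and c > 0 such that the following holds for every fixed k, unless P = NP. No polynomial time algorithm finds, in every Hamiltonian directed graph with in- and outdegrees at most two, a cycle cover with more than K·2^(−ck)·n nodes on cycles of length at least k.*

*Proof.* Again we may assume k ≥ 140. Let J = ⌊ℓ/4⌋ and D = J·m^(J−1). Order the gadgets by concatenating all m^J tuples of J clauses.

Let the formula be far, and consider a cycle cover of G. Then X and Z are empty, and U consists of all copies of the false clauses. At most a fraction (1−2γ)^J of the tuples avoid U.

An active block B has at least 4J gadgets. At least |B|−1−2(J−1) ≥ |B|/2 of them belong to tuples that lie in B and avoid U. So A ≤ 2(1−2γ)^J·T, and Lemmas 4 and 5 give the claim. □

### 4.4 Undirected graphs

We use the standard transformation that is also applied in [5]. Replace every node v of G by a path v⁻v⁰v⁺, and every edge (u,v) by the undirected edge u⁺v⁻. The resulting graph G′ has 3n nodes and degrees at most three. It is Hamiltonian if G is, and its cycle covers correspond to those of G with all lengths tripled.

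**Theorem 7.** *With other constants K and c, Theorems 5 and 6 hold for Hamiltonian undirected graphs of degree at most three. For such graphs and fixed η > 0, it is NP-hard to find a cycle cover with at most (1/24−η)n cycles.*

*Proof.* The statements on cycle covers follow from Theorems 4 and 6 by the correspondence above.

For Theorem 5, let Q be a partial cover of G′ with b paths. Call v *bad* if v⁰ has degree less than two in Q. At most 2b nodes are bad. Among the 3n−b edges of Q, at least n−b have the form u⁺v⁻. Discard those for which u or v is bad, at most four per bad node. The remaining edges form a partial cover P of G with at most 9b paths.

Every cycle of P stems from a cycle of Q of three times its length. So if one of v⁻, v⁰, v⁺ is k-long in Q, then v is ⌈k/3⌉-long in P. Now apply Theorem 5 with 27ε and ⌈k/3⌉. If 27ε > 1/2, a large K makes the claim trivial. □

Combining Theorems 1, 3, 5, and 7 determines the trade-off.

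**Corollary 1.** *Assume NP ≠ RP. There are constants ε₀ > 0 and K′ such that the following holds for all fixed 0 < ε ≤ ε₀ and k ≥ K′ log(1/ε). On large Hamiltonian graphs, directed or undirected, consider cycle covers of the completion with weight at most (1+ε)n. The largest fraction of nodes on cycles of length at least k that polynomial time algorithms can guarantee in such a cover is Θ(ε log(1/ε)).* □

## 5 Conclusions and open problems

In Hamiltonian graphs, extra weight εn brings Θ(ε log(1/ε))·n nodes onto long cycles, assuming NP ≠ RP. The logarithm has a common source in both bounds. A graph of bounded degree has distances of logarithmic size, which the algorithm exploits. The reduction keeps each variable on a tree of logarithmic depth, which limits what one missing edge can affect.

For covers of weight n, our lower bounds hold in general, but the matching algorithms require outdegree at most two. Can one place a positive fraction of the nodes, depending only on k, on cycles of length at least k in every Hamiltonian directed graph? We do not know this even for k = 3. It also remains open whether Theorem 5 follows from P ≠ NP alone, and whether the constant 1/8 in Theorem 4 can be increased.
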